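# HOW MUCH CLUSTER STRUCTURE ONE PROJECTION CAN MISS

Claude

*Autonomous unpublished manuscript*

**Summary**

We consider mixtures of at most $k$ normal laws with a common nonsingular covariance matrix. The dimension, the weights and the centres are arbitrary. We ask how much of the departure from normality is retained by the best one-dimensional projection. For the Renyi divergence of order two, the worst-case loss factor is determined up to the constant in the exponent: it is $\exp(\Theta(\sqrt k))$. For the Kolmogorov index, the loss against the full total variation distance is only polynomial in $k$. Step-wise pursuit with this index recovers the discriminant subspace. At every step the index measures the structure not yet found, within a factor $k^{O(\log k)}$. These statements concern exact maximization of population indices.

Keywords: projection pursuit, discriminant subspace, normal mixtures, Renyi divergence, Cramér–Wold inequality.

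## 1. Introduction

Projection pursuit (Friedman, Tukey (1974), Huber (1985), Jones, Sibson (1987)) explores a $p$-variate law $P$ through its projections. Given a projection index (PI) $Q$, one would like to solve

$$\max_{\mathbf U}\,Q(P_{\mathbf U}),\tag{1}$$

where $P_{\mathbf U}$ is the image of $P$ under an orthogonal projection $\mathbf U$ of prescribed rank. In practice one solves, repeatedly, the one-dimensional problem

$$\max_{|U|=1}Q(P_U).\tag{1'}$$

Yenyukov (1988) argued that under a mixture model nothing is lost by passing from (1) to (1'), because the successive directions span the discriminant subspace. That statement is qualitative. It leaves open whether a mixture can be far from normal while all its one-dimensional projections are very nearly normal. We answer this question for normal components, and the answer depends strongly on the index.

The closest earlier work is Doss, Wu, Yang, Zhou (2023). For known covariance and bounded centres they show that the Hellinger distance between $k$-component mixtures is equivalent, up to constants depending on $k$, to the distance between moment tensors of order up to $2k-1$. Passing from such tensors to single directions can cost a factor exponential in $k$. Davies, Mazumdar, Pal, Rashtchian (2022) bound total variation from below by projections when $k=2$. Fraiman, Moreno, Ransford (2024) give a qualitative Cramér–Wold theorem for mixtures. For the related comparison of tensor norms see Li, Nakatsukasa, Soma, Uschmajew (2018) and, in rank two, Eisenmann, Uschmajew (2021). Our bounds need neither bounded centres nor a known covariance, and they are subexponential in $k$.

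Section 2 states the results. In Section 3 we show that a normal law close to a mixture has few significant Hermite modes. Sections 4 and 5 treat the Renyi and the Kolmogorov index. Section 6 compares two mixtures, and Section 7 applies this to step-wise pursuit. Section 8 concerns the limits of the results.

## 2. Probability model and main results.

Let $\mathcal M_k$, $k\ge2$, be the class of laws

$$P=\sum_{i}a_i\,N(m_i,\mathbf W),\qquad a_i>0,\quad \mathbf W>0,\tag{2}$$

with at most $k$ components. The covariance matrix is $\mathbf S=\mathbf B+\mathbf W$, where $\mathbf B$ is the covariance matrix of the centres. The discriminant subspace $\Omega$ is spanned by the vectors $\mathbf W^{-1}(m_i-m_l)$. Its dimension is $q\le k-1$.

Call $P$ *sphered* if it has mean $0$ and $\mathbf S=\mathbf I$. Then $\Omega$ is the span of the centres, and $P$ is the product of its marginal on $\Omega$ and the standard normal law on $\Omega^\perp$.

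The letters $C,c$ denote positive absolute constants, which may change from line to line. We write $\varphi$ for the standard normal density and $\hat P$ for the characteristic function. Logarithms are natural.

For a sphered law with density $f$ put

$$D(P)=\log\int f^2/\varphi .$$

This is the Renyi divergence of order two. The quantity $e^{D(P_U)}-1$ is, up to a constant factor, the untruncated index of Friedman (1987). Projection does not increase $D$, so the value of (1) lies between the value of (1') and $D(P)$.

**Theorem 1.** *For every sphered $P\in\mathcal M_k$,*
$$D(P)\le e^{C\sqrt k}\max_{|U|=1}D(P_U).$$
*For $k\ge16$ no factor smaller than $2^{2\sqrt k-7}$ is possible, even if $p=2$. This lower bound also holds for the Shannon (Kullback–Leibler) index.*

The maximum of the Kolmogorov index over all directions is

$$K(P,P')=\sup_{U,\,x}\big|P(U\cdot X\le x)-P'(U\cdot X\le x)\big|.$$

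Clearly $2K(P,P')\le\|P-P'\|_1$.

**Theorem 2.** *Let $P\in\mathcal M_k$, and let $\Gamma$ be the normal law with the same mean and covariance. Then*
$$\|P-\Gamma\|_1\le k^C K(P,\Gamma).$$
*The factor must be at least $c\sqrt k$. Also $\inf_\Gamma\|P-\Gamma\|_1\le k^C\inf_\Gamma K(P,\Gamma)$, where the infima are over all nonsingular normal laws.*

**Theorem 3.** *Let $P,P'\in\mathcal M_k$ have the same $\mathbf S$ or the same $\mathbf W$. Let $d\le 2k-1$ be the dimension of the affine hull of all their centres. Then*
$$\|P-P'\|_1\le k^{C\log(d+2)}K(P,P').$$

The step-wise procedure is defined by structure removal, in the spirit of Friedman (1987). Let $P$ be sphered and let $V$ be a subspace. Denote by $P^V$ the law obtained by keeping the $V$-component of $X$ and replacing the rest by independent standard normal noise. Start from $V_0=\{0\}$. While $K(P,P^{V_j})>0$, choose a direction $U$ attaining this supremum and put $V_{j+1}=V_j+\operatorname{span}(U)$.

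**Theorem 4.** *For sphered $P\in\mathcal M_k$ the procedure stops after $q$ steps, with $V_q=\Omega$. At every step*
$$2K(P,P^{V_j})\le\|P-P^{V_j}\|_1\le k^{C\log(q+2)}K(P,P^{V_j}).$$

## 3. Normal laws that are close to a mixture.

For probability measures on $R^d$ put

$$\delta(\mu,\mu')=\sup_\xi|\hat\mu(\xi)-\hat\mu'(\xi)|\,e^{-|\xi|^2/2}.$$

For $g(m)=\int e^{i\xi\cdot m}\gamma(d\xi)$ put $\|g\|_*=\int e^{|\xi|^2/2}|\gamma|(d\xi)$. This norm is translation invariant and multiplicative on tensor products, and $\|1\|_*=1$. Moreover

$$\Big|\int g\,d(\mu-\mu')\Big|\le\|g\|_*\,\delta(\mu,\mu').$$

Let $H_l$ be the orthonormal Hermite polynomials. The Cauchy–Schwarz inequality with weight $1+z^2$, together with $\int z^2H_l^2\varphi=2l+1$, gives

$$(2\pi)^{-1/2}\int|H_l(z)|e^{-z^2/4}dz\le2\sqrt{l+1}.\tag{3}$$

The Fourier transform of $x^le^{-ax^2}$ is a multiple of $H_l(\xi/\sqrt{2a})e^{-\xi^2/4a}$. Hence (3) yields

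$$\|x^le^{-ax^2}\|_*\le2(2a)^{-l/2}\sqrt{(l+1)!},\qquad0<a\le\tfrac14.\tag{4}$$

Let $\Lambda$ be a finite nonempty *down-set* of multi-indices, so that $\beta\le\alpha\in\Lambda$ implies $\beta\in\Lambda$. Each of its elements satisfies $\prod_j(\alpha_j+1)\le|\Lambda|$. Let $\partial\Lambda$ be the set of minimal elements of the complement; then $|\partial\Lambda|\le d|\Lambda|$. Subtracting such elements one at a time, we can write any multi-index as

$$\alpha=\beta_0+\beta_1+\dots+\beta_s,\qquad\beta_0\in\Lambda,\quad\beta_1,\dots,\beta_s\in\partial\Lambda.\tag{5}$$

The set $\Lambda^*=\Lambda+(\Lambda\cup\partial\Lambda)$ is again a down-set. If $\alpha\notin\Lambda^*$, then $s\ge2$ in (5). We write $r^\alpha=\prod r_j^{\alpha_j}$.

**Lemma 1.** *Let $d\le2k$, and let $\mu,\mu'$ be probability measures on $R^d$ with at most $k$ atoms each. Let $\nu=N(0,\operatorname{diag}t_j)$ with $t_j\geq0$, and put $r_j=t_j/(t_j+2)$, $\rho_j=\min(r_j,\frac12)$. If $\delta(\mu,\mu'*\nu)\le\varepsilon$ and $0<\varepsilon\le k^{-11}$, then*
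$$\#\{\alpha:\rho^\alpha\ge\varepsilon^{c}\}\le k,\qquad\#\{\alpha:r^\alpha\ge\varepsilon^2\}\le k^C.\tag{6}$$

Rank arguments of this type are used for one-dimensional mixtures by Ma, Wu, Yang (2024).

*Proof.* Let $J=\{j:r_j>\frac12\}$ and $J'\subset J$. Average the inequality $|\hat\mu|^2\le\hat\nu+\varepsilon e^{|\xi|^2/2}$ over $\xi\sim N(0,\mathbf I/2)$ on the coordinates $J'$. The mean of the left side is at least the sum of the squared weights of $\mu$. Therefore

$$1/k\le\prod_{j\in J'}(1-r_j)^{1/2}+\varepsilon2^{|J'|/2}.$$

The product is at most $2^{-|J'|/2}$ and $\varepsilon\le1/(8k^2)$. So the inequality fails if $4k<2^{|J'|/2}\le4\sqrt2k$. Hence $2^{|J|/2}\le4k$, and taking $J'=J$ gives

$$\prod_{j\in J}(1-r_j)^{-1/2}\le2k.\tag{7}$$

For $t_j>0$ put $u_{j,0}=1$ and

$$u_{j,n}(x)=(1-r_j)^{-1/4}H_{2n-1}\big(x/\sqrt{2r_j}\big)e^{-x^2/8},\qquad n\ge1.$$

These functions are orthonormal under $N(0,t_j)$. Indeed, they are odd for $n\ge1$, and multiplication by $e^{-x^2/4}$ turns this law into $(1-r_j)^{1/2}N(0,2r_j)$.

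The coefficient of $x^l$ in $H_n$ is at most $2^{n/2}/\sqrt{l!}$ in modulus. So (4) gives

$$\|u_{j,n}u_{j,n'}\|_*\le(1-r_j)^{-1/2}\rho_j^{-C(n+n')}.$$

By (7), the tensor products $u_\alpha$ satisfy $\|u_\alpha u_\beta\|_*\le2k(\rho^\alpha\rho^\beta)^{-C_0}$ with an absolute $C_0$. Put $c=1/(4C_0)$.

Suppose that $k+1$ indices satisfy $\rho^\alpha\ge\varepsilon^c$. Let $m'$ be the heaviest atom of $\mu'$. There is a combination $u$ of the corresponding $u_\alpha$, with $\int u^2d\nu=1$, such that $u(\cdot-m')$ vanishes at all atoms of $\mu$. Then

$$1/k\le\int u(\cdot-m')^2\,d(\mu'*\nu-\mu)\le\varepsilon\|u^2\|_*\le2k(k+1)\sqrt\varepsilon .$$

This contradicts $\varepsilon\le k^{-11}$ and proves the first bound in (6).

Apply (5) to the set just counted. If $\rho^\alpha\ge\varepsilon^2$ then $s<2/c$, so there are at most $k^C$ such indices. Put $L_j=\lceil(1-r_j)^{-1}\rceil$ on $J$ and $L_j=1$ elsewhere. Since $r_j^{L_j}\le\rho_j$, the map $\alpha\mapsto(\lfloor\alpha_j/L_j\rfloor)_j$ sends $\{r^\alpha\ge\varepsilon^2\}$ into $\{\rho^\alpha\ge\varepsilon^2\}$. By (7) its fibres have at most $(2k)^4$ elements. ∎

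## 4. PI based on Renyi divergence.

We prove Theorem 1. We may work in $\Omega=R^q$, with $\mathbf B=\operatorname{diag}\lambda_j$ and $1>\lambda_1\ge\dots\ge\lambda_q>0$.

Let $L_i$ be the density of the $i$-th component divided by $\varphi$, and put $h=\sum a_iL_i-1$. The norm $\|\cdot\|$ is that of $L^2(\varphi)$. For a function $g$ with Hermite coefficients $c_\alpha$ put

$$\tilde g(z)=\int g(x)e^{z\cdot x-z\cdot z/2}\varphi(x)\,dx=\sum_\alpha c_\alpha z^\alpha/\sqrt{\alpha!},\qquad z\in C^q.$$

Then $|\tilde g(z)|\le\|g\|e^{|z|^2/2}$, and $\tilde L_i(z)=e^{m_i\cdot z-z\cdot\mathbf Bz/2}$. Mehler's formula gives

$$\sum_\alpha c_\alpha(L_i)^2s^\alpha=\prod_j(1-\lambda_j^2s_j^2)^{-1/2}\exp\frac{m_{ij}^2s_j}{1+\lambda_js_j},\qquad0\le s_j<1/\lambda_j.\tag{8}$$

In particular

$$\|a_iL_i\|=A_i\det(\mathbf I-\mathbf B^2)^{-1/4},\qquad A_i=a_i\exp\big(m_i\cdot(\mathbf I+\mathbf B)^{-1}m_i/2\big).$$

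The numbers $c_\alpha(L_i)^2/\|L_i\|^2$ form the law of a random multi-index $N$ with independent coordinates. When $y=m_{ij}^2/n+\lambda_j<\frac14$, use Markov's inequality and (8) with $s_j=1/(2y)$. This gives, in all cases,

$$\Pr(N_j\ge n)\le4^n\min(1,m_{ij}^2/n+\lambda_j)^n,\qquad n\geq1.\tag{9}$$

**Large values of the index.** Put $D_1=\max_UD(P_U)$. Keeping one component and projecting on $(\mathbf I+\mathbf B)^{-1}m_i$ shows that $2\log A_i\le D_1$. Keeping the heaviest component and projecting on the $j$-th axis shows that $-\frac12\log(1-\lambda_j^2)\le D_1+2\log k$. Hence

$$D(P)\le2\log\sum_i\|a_iL_i\|\le k(D_1+2\log k).$$

Define $\varepsilon^2=e^{D_1}-1$. By the last bound we may assume $0<\varepsilon\le e^{-A\sqrt k}$, where $A$ is a large absolute constant. It then suffices to prove $\|h\|\le e^{C\sqrt k}\varepsilon$.

The function $t\mapsto\tilde h(tU)$ is the transform of the projection on $U$. So

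$$|\tilde h(z)|\le\varepsilon e^{|z|^2/2}\quad\text{for every complex multiple }z\text{ of a real vector.}\tag{10}$$

**Only one direction has high degree.** By (10) for imaginary $z$, Lemma 1 applies after the rescaling that makes $\mathbf W=\mathbf I$. Here $\mu'=\delta_0$, $t_j=\lambda_j/(1-\lambda_j)$ and $\lambda_j^2\le r_j$.

The box $\{0,\dots,\lfloor\sqrt k\rfloor\}^2$ in the first two coordinates has more than $k$ points. So (6) gives $\rho_2^{2\sqrt k}<\varepsilon^c$. For large $A$ this forces $\rho_2=r_2$, and therefore

$$\lambda_j\le\varepsilon^{c/(4\sqrt k)},\qquad j\ge2.$$

Write $\alpha=(\alpha_1,\alpha')$, and let $\Lambda=\{\alpha':\lambda^{\alpha'}\ge\varepsilon\}$, a down-set in the last $q-1$ coordinates. By (6), $|\Lambda^*|\le k^C$. All elements of $\Lambda^*$ have degree at most some $M\le C\sqrt k$.

Next apply (5) to the set $\{r^\alpha\ge\varepsilon^2\}$ and sum a geometric series. For large $A$ this gives

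$$\det(\mathbf I-\mathbf B^2)^{-1}\le\prod_j(1-r_j)^{-1}=\sum_\alpha r^\alpha\le k^C.\tag{11}$$

Finally, by (6) we can fix an integer $n\le k^C$, larger than any prescribed constant, such that $\lambda_1^n\le\varepsilon^2$.

**Each cluster separately.** Put

$$w_\beta(m)=\prod_{j:\beta_j>0}\min(1,m_j^2/\beta_j+\lambda_j)^{\beta_j}.$$

**Lemma 2.** *There is an absolute $C_1$ such that, for all $i$ and $\beta$,*
$$A_iw_\beta(m_i)\le C_1^{|\beta|}(\varepsilon+\lambda^\beta).$$
*If $m_{i1}^2>n^4$, then $A_i\le6\varepsilon$.*

*Proof.* Write $m=m_i$, $z=(\mathbf I+\mathbf B)^{-1}m$ and $E=z\cdot m/2$. Let $\mu$ be the law of the centres and $\nu=N(0,\mathbf B)$. For real $y$, (10) says that

$$\Big|\int e^{y\cdot x}d(\mu-\nu)\Big|\le\varepsilon e^{y\cdot(\mathbf I+\mathbf B)y/2}.\tag{12}$$

Take the nonnegative function

$$T(x)=e^{z\cdot x}\prod_{j:\beta_j>0}(1-e^{-\eta_jx_j})^{2\beta_j},\qquad\eta_j=\pm\beta_j^{-1/2},$$

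where $\eta_j$ has the sign of $m_j$. It is a combination of exponentials $e^{y\cdot x}$ whose coefficients have absolute sum $4^{|\beta|}$. Each exponent satisfies $|y_j|\le\max(|z_j|,2\sqrt{\beta_j})$. So (12) gives

$$\Big|\int T\,d(\mu-\nu)\Big|\le C^{|\beta|}\varepsilon e^E.$$

To bound $\int T\,d\nu$, tilt $\nu$ by $e^{z\cdot x}$. Then $x_j=\sqrt{\lambda_j}\,Y$ with $Y\sim N(\sqrt{\lambda_j}z_j,1)$, and

$$(1-e^{-\eta_jx_j})^{2\beta_j}\le(\lambda_jY^2/\beta_j)^{\beta_j}e^{2\sqrt{\beta_j}|Y|}\le(C\lambda_j)^{\beta_j}e^{Y^2/4}.$$

Since $\mathrm Ee^{Y^2/4}\le\sqrt2e^{z_j^2/2}$, we obtain $\int T\,d\nu\le C^{|\beta|}\lambda^\beta e^E$.

Now use $a_iT(m)\le\int T\,d\mu$ and $1-e^{-x}\ge\frac12\min(1,x)$. This gives

$$A_i\prod_{j:\beta_j>0}\min(1,m_j^2/\beta_j)^{\beta_j}\le C^{|\beta|}(\varepsilon+\lambda^\beta).$$

Each factor of $w_\beta$ is at most $2^{\beta_j}$ times the larger of $\lambda_j^{\beta_j}$ and the corresponding factor on the left. Apply the last bound to $\beta$ restricted to the coordinates where the latter is larger. The first assertion follows.

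Suppose now that $m_1^2>n^4$, so that $|z_1|\ge n^2/2$. Taking $y=z$ in (12) gives

$$A_i\le e^{-|z|^2/2}+\varepsilon\le e^{-n^4/8}+\varepsilon .$$

This suffices if $\varepsilon\ge C_1^{-n}$.

Otherwise use $T$ with $\beta=(n,0,\dots,0)$. Its exponents have $|y_1|=|z_1|-l/\sqrt n$ with $0\le l\le2n$, so that $y_1^2\le z_1^2-l|z_1|/\sqrt n$. Hence

$$\Big|\int T\,d(\mu-\nu)\Big|\le\varepsilon e^E\big(1+e^{-|z_1|/(2\sqrt n)}\big)^{2n}\le2\varepsilon e^E.$$

Also $T(m)\ge e^{2E}/2$, and $\int T\,d\nu\le C_1^n\varepsilon^2e^E\le\varepsilon e^E$. Thus $A_i\le6\varepsilon$. ∎

**Truncation.** If $N'\notin\Lambda^*$, then by (5) we have $N'\ge\beta+\gamma$ for some $\beta,\gamma\in\partial\Lambda$. Since $w_{\beta+\gamma}\le w_\beta w_\gamma$, (9) and Lemma 2 give

$$A_i\Pr(N'\notin\Lambda^*)^{1/2}\le A_i\sum_{\beta\in\partial\Lambda}4^{|\beta|}w_\beta(m_i)\le e^{C\sqrt k}\varepsilon.\tag{13}$$

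We claim that for some $n_0\le k^C$ and all $i$,

$$A_i\Pr(N_1\ge n_0)^{1/2}\le6\varepsilon.\tag{14}$$

By Lemma 2 we may assume $m_{i1}^2\le n^4$. Put $y=m_{i1}^2/n+\lambda_1$. By Lemma 2 with $\beta=(n,0,\dots,0)$, it suffices to show

$$\Pr(N_1\ge n_0)\le C_1^{-2n}\min(1,y)^{2n}.$$

If $y<\frac18$, then (9) bounds the probability by $(4y)^{n_0}\le y^{2n}2^{6n-n_0}$. If $y\ge\frac18$, use (8) with $s_1=\min(2,\lambda_1^{-1/2})$. By (11) this bounds the probability by $k^C\exp(2n^4-n_0k^{-C})$. In both cases a polynomial $n_0$ is enough.

Let $h_0$ be the part of the Hermite expansion of $h$ with $\alpha_1<n_0$ and $\alpha'\in\Lambda^*$. By (11), (13) and (14),

$$\|h-h_0\|\le e^{C\sqrt k}\varepsilon.$$

So $\tilde h_0$ satisfies (10) with $\varepsilon'=e^{C\sqrt k}\varepsilon$ in place of $\varepsilon$.

**Extraction of the coefficients.** Suppose a polynomial of degree at most $M$ is bounded by $1$ on a real ball centred at $0$. Then it is bounded by $16^M$ on the complex ball of the same radius. To see this at $x+iy$, consider its values at $(s_1x+s_2y)/2$ for $(s_1,s_2)\in[-1,1]^2$. Apply Bernstein's growth inequality in each variable, at the point $(2,2i)$.

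Fix $z_1=|z_1|e^{i\theta}$. The polynomial $x\mapsto\tilde h_0(z_1,e^{i\theta}x)$ has degree at most $M$. On the real ball of radius $\sqrt M$ it is at most $\varepsilon'e^{(|z_1|^2+M)/2}$. Hence

$$|\tilde h_0(z_1,z')|\le C^M\varepsilon'e^{|z_1|^2/2}\qquad\text{for all complex }z_1\text{ and }|z'|^2\le M.$$

Cauchy's inequality on the polydisc $|z_j|\le\sqrt{\alpha_j}$ gives

$$|c_\alpha(h_0)|\le C^M\varepsilon'\big(\alpha_1!\,e^{\alpha_1}\alpha_1^{-\alpha_1}\big)^{1/2}\le e^{C\sqrt k}\varepsilon.$$

There are at most $k^C$ coefficients. This proves the upper bound in Theorem 1.

*Example 1 (the lower bound).* Put $j=\lfloor\sqrt k/2\rfloor\ge2$ and $l=4j-2$. Let $Y=Y_1+iY_2$ have argument uniform on the $l$-th roots of unity. Independently, let $|Y|^2/2$ follow the $j$-point Gauss quadrature rule of the standard exponential law. There are $jl\le k$ atoms.

For $a+b\le l$ the moments $\mathrm EY^a\bar Y^b$ equal those of the standard normal law in $R^2$. The only exception is $\mathrm EY^l=\mathrm E\bar Y^l>0$.

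Let $P$ be the law of $\sqrt\lambda Y+\sqrt{1-\lambda}\,G$, with $G$ standard normal. As $\lambda\to0$, the function $\lambda^{-l/2}h$ converges in $L^4(\varphi)$ to a multiple of the function $g$ with $\tilde g=\operatorname{Re}(z_1+iz_2)^l$. We have

$$\|g\|^2=\sum_{a\text{ even}}\binom la^2a!\,(l-a)!=2^{l-1}l!.$$

The conditional expectation of $g$ given the projection at angle $\theta$ has squared norm $l!\cos^2l\theta$. Thus

$$D(P)/D_1\to2^{l-1}\ge2^{2\sqrt k-7}.$$

The Shannon index has the same limiting ratio, because $(1+h)\log(1+h)-h=h^2/2+O(|h|^3)$. Theorem 1 is proved. ∎

## 5. PI suitable for testing the presence of clusters at polynomial cost.

A nonzero combination of $m$ univariate normal densities with distinct variances has at most $2(m-1)$ zeros (Kalai, Moitra, Valiant (2010)). By perturbation, the same bound holds for sign changes when the variances are arbitrary. Hence, for $P,P'\in\mathcal M_k$,

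$$\sup_\xi|\hat P(\xi)-\hat P'(\xi)|\le\sup_U\|P_U-P'_U\|_1\le8k\,K(P,P').\tag{16}$$

It is therefore enough to work with characteristic functions. The next lemma uses a sparse tensor expansion in the manner of Smolyak (1963).

**Lemma 3.** *Let $d\le2k$ and $\varepsilon\in(0,1)$, and let $\nu$ and $r$ be as in Lemma 1. Suppose that $\Lambda=\{\alpha:r^\alpha\ge\varepsilon\}$ has at most $k^C$ elements. Then, with a larger constant $C$:*

*(i) $\|(\mu-\nu)*\varphi\|_1\le k^C(\varepsilon+\delta(\mu,\nu))$ for every probability measure $\mu$;*

*(ii) $\|(\nu_0-\nu)*\varphi\|_1\le k^C\varepsilon$ for some probability measure $\nu_0$ with at most $k^C$ atoms.*

*Proof.* In one variable, the generating function of the Hermite polynomials gives $\varphi(x-m)=\sum_lF_l(m)v_l(x)$, where

$$F_l(m)=\frac{(m/\sqrt2)^le^{-m^2/4}}{\sqrt{l!}},\qquad v_l(x)=H_l(\sqrt2x)\varphi(x).$$

By (3) and (4), both $\|F_l\|_*$ and $\|v_l\|_1$ are at most $2\sqrt{l+1}$.

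Let $\pi_n(m)$ be the probability that a Poisson variable with mean $m^2/4$ is at least $n$. We use four facts.

- $\pi_{n+n'}\le\pi_n\pi_{n'}$, by the waiting-time representation of the Poisson process.
- $F_l^2\le2\pi_{\lceil l/2\rceil}$, since $F_l^2$ is the probability that two independent such variables sum to $l$.
- $\|\pi_n\|_*\le(n+1)^C$, by (4).
- $\int\pi_n\,dN(0,t)\le(t/(t+2))^n$. Indeed, under this law $m^2/4$ is stochastically smaller than an exponential variable with mean $t/2$, and the corresponding Poisson mixture is geometric.

Group the series as $\sum_nR_n(m)$. Here $R_0=\varphi$ and $R_n=F_{2n-1}v_{2n-1}+F_{2n}v_{2n}$ for $n\ge1$, with $(F_0-1)v_0$ added to $R_1$. Then

$$\|R_n(m)\|_1\le\omega_n(m):=(n+1)^C\pi_n(m)^{1/2},\qquad\omega_{n+n'}\le\omega_n\omega_{n'}.$$

Taking tensor products, $\varphi(\cdot-m)=\sum_\alpha R_\alpha(m)$ with $\|R_\alpha\|_1\le\omega_\alpha$. On $\Lambda^*$ we have $\prod(\alpha_j+1)\le k^C$, and so $\omega_\alpha\le k^C\pi_\alpha^{1/2}$ there.

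Put $\eta(m)=\sum_{\beta\in\partial\Lambda}\omega_\beta(m)$. If $\eta\le\frac12$, then (5) gives

$$\sum_{\alpha\notin\Lambda^*}\omega_\alpha\le k^C(\eta^2+\eta^3+\dots)\le k^C\eta^2.$$

If $\eta>\frac12$, the truncation error is at most $1+\sum_{\Lambda^*}\omega_\alpha\le k^C\eta^2$. In both cases

$$\Big\|\varphi(\cdot-m)-\sum_{\alpha\in\Lambda^*}R_\alpha(m)\Big\|_1\le\tau(m):=k^C\sum_{\beta\in\partial\Lambda}\pi_\beta(m).$$

Here $\|\tau\|_*\le k^C$ and $\int\tau\,d\nu\le k^C\varepsilon$. The truncated sum consists of at most $k^C$ terms $g(m)v(x)$, each with $\|g\|_*,\|v\|_1\le k^C$. Integration against $\mu-\nu$ gives

$$\|(\mu-\nu)*\varphi\|_1\le\sum\Big|\int g\,d(\mu-\nu)\Big|\,\|v\|_1+\int\tau\,d(\mu-\nu)+2\int\tau\,d\nu .$$

This proves (i). For (ii), Carathéodory's theorem provides a $\nu_0$ that gives $\tau$ and all the functions $g$ the same integrals as $\nu$ does. ∎

*Proof of Theorem 2.* First let $P\in\mathcal M_k$ and a nonsingular normal law $\Gamma$ be given on $R^d$, $d\le k$. Let $\varepsilon>0$ bound $|\hat P-\hat\Gamma|$. We show that $\|P-\Gamma\|_1\le k^C\varepsilon$. We may assume $(4d+1)\varepsilon\le k^{-11}$.

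By simultaneous diagonalization, after an affine change of variables,

$$P=\mu*\nu'*\varphi,\qquad\Gamma=\nu*\varphi .$$

Here $\mu$ has at most $k$ atoms, and $\nu,\nu'$ are centred normal laws with diagonal variances $t_j,t_j'\ge0$ such that $t_jt_j'=0$.

If $t_j'>0$, compare the characteristic functions at the $j$-th unit vector. This gives $e^{-1/2}(1-e^{-t_j'/2})\le\varepsilon$, so $t_j'\le4\varepsilon$. Therefore $\|P-\mu*\varphi\|_1\le\sum t_j'\le4d\varepsilon$, and $\delta(\mu,\nu)\le(4d+1)\varepsilon$. Lemma 1 and Lemma 3(i) now give the claim.

In general, sphere $P$. Apply the claim and (16) to the marginals of $P$ and $\Gamma$ on $\Omega$. Then multiply both marginals by the standard normal law on $\Omega^\perp$. This proves both upper bounds.

For the lower bound take $k=2d$ equal weights, with centres $\pm\sqrt{\lambda d}$ on each coordinate axis and $\mathbf W=(1-\lambda)\mathbf I$. As $\lambda\to0$, $24\lambda^{-2}h$ tends to the Hermite polynomial $g$ with

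$$\tilde g=d\sum_jz_j^4-3(z\cdot z)^2 .$$

Its $L^2(\varphi)$ norm is at least $(d-3)\sqrt d$. On polynomials of degree four, the $L^1$ and $L^2$ norms are equivalent with constants free of the dimension (Janson (1997)). On real unit vectors $|\tilde g|\le d+3$, so every one-dimensional conditional expectation of $g$ has norm at most $Cd$. The ratio is therefore at least $c\sqrt d$. ∎

Theorem 2 gives a test. Let $P_n$ be the empirical law of $n$ independent observations. By the Vapnik–Chervonenkis inequality (van der Vaart, Wellner (1996)), with probability at least $1-\gamma$,

$$K(P_n,P)\le\delta_n:=C\sqrt{(p+\log(1/\gamma))/n}.$$

Reject normality when $\inf_\Gamma K(P_n,\Gamma)>\delta_n$. This test has level at most $\gamma$. It has power at least $1-\gamma$ against every $P\in\mathcal M_k$ whose $L^1$ distance from the normal family exceeds $k^C\delta_n$.

## 6. Projection pursuit for discriminating two mixtures.

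Let $\sigma$ be a finite complex combination of point masses and their derivatives on $R^d$. Its *rank* is the rank of the bilinear form $(g,g')\mapsto\int gg'\,d\sigma$ on smooth functions. A measure with $k$ atoms has rank at most $k$. Affine maps and multiplication by smooth functions do not increase the rank.

**Lemma 4.** *If $\sigma$ has rank at most $k$, then*
$$\|\sigma*\varphi\|_1\le2k^{3+15\log2d}\,\sup_\xi|\hat\sigma(\xi)|e^{-|\xi|^2/2}.$$

The proof borrows two ideas. One is the comparison of purity with overlap in Harrow, Montanaro (2013). The other is interpolation along a Gaussian observation process, as in Eldan (2013).

*Proof.* Assume $\sigma\ne0$. For $v>0$ and a real standard normal vector $\xi$, put

$$N_v(\sigma)^2=\iint e^{-v|m-m'|^2/2}\sigma(dm)\bar\sigma(dm')=\mathrm E|\hat\sigma(\sqrt v\,\xi)|^2.$$

*Step 1: consequences of the rank.* Let $e^v_m\in L^2(R^d)$ be the unit vector proportional to $e^{-v|\cdot-m|^2/2}$. The operator

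$$T_v=\int e_m^v(e_m^v)^*\sigma(dm)$$

has rank at most $k$ and Hilbert–Schmidt norm $N_v(\sigma)$. So its trace norm is at most $\sqrt kN_v(\sigma)$. The diagonal of the kernel of $T_{1/2}$ is $\sigma*\varphi$, whence

$$\|\sigma*\varphi\|_1\le\sqrt k\,N_{1/2}(\sigma).\tag{17}$$

Let $R$ be the reflection about a point $x$. Then $\langle e^w_m,Re^w_m\rangle=e^{-w|m-x|^2}$. Form the analogous operator from the vectors $e^v_m\otimes e^w_m$; its Hilbert–Schmidt norm is $N_{v+w}(\sigma)$. Multiply it by $I\otimes R$ and take the partial trace over the second factor. Neither operation increases the trace norm, so

$$N_v(e^{-w|\cdot-x|^2}\sigma)\le\sqrt k\,N_{v+w}(\sigma).\tag{18}$$

*Step 2: removing a quarter of the variance.* Let $\zeta$ be a standard complex normal vector. Put

$$F(z)=\int e^{z\cdot m-|m|^2/2}\sigma(dm),\qquad u(s,z)=\mathrm E|F(z+\sqrt s\,\zeta)|^2 .$$

Then $u(1,0)=N_1(\sigma)^2$. We claim that

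$$u(1,0)\le k^3\sup_{y\in C^d}e^{-4|y|^2}u(\tfrac34,y).\tag{19}$$

Normalize so that $u(1,0)=1$, and put

$$\Psi(t)=\mathrm E\,u\big(1-t,\sqrt{t/2}\,\zeta\big)^2 .$$

Then $\Psi(0)=1$. Expanding both sides as fourfold integrals shows that

$$\Psi(1)=\mathrm E|F(\zeta/\sqrt2)|^4=\operatorname{tr}(T_1T_1^*)^2\ge1/k .$$

With $\Delta=\sum\partial_j\bar\partial_j$ we have $\partial_su=\Delta u$. Therefore

$$\Psi'=\mathrm E\big[\tfrac12\Delta(u^2)-2u\Delta u\big]=-\mathrm E[u^2\Delta\log u]\le0 .$$

By the mean value theorem there is $t\in(0,\frac12)$ such that, with $s=1-t$ and $z=\sqrt{t/2}\,\zeta$,

$$\mathrm E[u(s,z)^2\Delta\log u(s,z)]\le2\Psi(t)\log k.\tag{20}$$

Fix $z$, and put $a=\partial u(s,z)/u(s,z)$ and

$$G(w)=F(z+s\bar a+w)\,e^{-a\cdot w-s|a|^2/2}.$$

Completing the square gives three identities, where $y_z=\bar a/4$:

$$\mathrm E|G(\sqrt s\zeta)|^2=u(s,z),\qquad\mathrm E|\partial G(\sqrt s\zeta)|^2=u(s,z)\,\Delta\log u(s,z),$$

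$$\mathrm E\big|G\big(\sqrt{s-1/4}\,\zeta\big)\big|^2=e^{-4|y_z|^2}u(s-\tfrac14,z+y_z).$$

The homogeneous parts of $G$ are orthogonal. By the first two identities, their mean degree, weighted by squared norms, is $s\Delta\log u$. Jensen's inequality over the degree shows that the third quantity is at least

$$u\,\big(1-\tfrac1{4s}\big)^{s\Delta\log u}\ge u\,e^{-\frac12\Delta\log u}.$$

Apply Jensen's inequality again, now over $z$ with weight $u^2$, and use (20). This gives

$$\mathrm E\big[u(s,z)\,e^{-4|y_z|^2}u(s-\tfrac14,z+y_z)\big]\ge\Psi(t)/k\ge k^{-2}.\tag{21}$$

It remains to remove the dependence of $y$ on $z$. For entire $g,g'$ of exponential type,

$$g(z)g'(z)=\mathrm E_w\,g(z+w)g'(z-w),$$

where $w$ is an independent copy of $z$. The vectors $z\pm w$ are independent, and each is distributed as $\sqrt t\,\zeta$. So

$$\mathrm E|g(z)g'(z)|^2\le\mathrm E|g(\sqrt t\zeta)|^2\,\mathrm E|g'(\sqrt t\zeta)|^2 .$$

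Apply this to translates of $F$ and average. For every fixed $y$ we get

$$\mathrm E\big[u(s,z)\,u(s-\tfrac14,z+y)\big]\le u(\tfrac34,y).\tag{22}$$

The kernel $F(y+z)$ has rank at most $k$. A minimal decomposition of it gives

$$e^{-4|y|^2}u(s-\tfrac14,z+y)=b(y)^*\mathbf G_z\,b(y),$$

where $\mathbf G_z$ is a positive definite Gram matrix of order at most $k$. Put $\mathbf G=\mathrm E[u(s,z)\mathbf G_z]$. Since $b^*\mathbf G_zb\le\operatorname{tr}(\mathbf G^{-1}\mathbf G_z)\,b^*\mathbf Gb$, the left side of (21) is at most $k\sup_yb(y)^*\mathbf Gb(y)$. Together with (22) this proves (19).

*Step 3: iteration.* For $y=x+i\omega$, direct calculation gives

$$e^{-4|y|^2}u(\tfrac34,y)=e^{-4|\omega|^2}N_{3/4}\big(e^{i\omega\cdot m-|m-4x|^2/8}\sigma\big)^2.$$

Combine (19) with (18), and rescale $m$ by $\sqrt v$. For every $v>0$ we obtain

$$N_v(\sigma)\le k^2\sup_\omega e^{-2|\omega|^2/v}N_{7v/8}(e^{i\omega\cdot m}\sigma).\tag{23}$$

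Put $\mathcal N(\frac12)=N_{1/2}(\sigma)$ and, for $v<\frac12$,

$$\mathcal N(v)=\sup_\theta e^{-|\theta|^2/(2-4v)}N_v(e^{i\theta\cdot m}\sigma).$$

We have

$$\frac{|\theta|^2}{2-4v}+\frac{|\omega|^2}{v/2}\ge\frac{|\theta+\omega|^2}{2-7v/2}.$$

So (23) gives $\mathcal N(v)\le k^2\mathcal N(7v/8)$ for $v\le\frac12$.

If $|\hat\sigma(\xi)|\le\varepsilon e^{|\xi|^2/2}$, a Gaussian integral gives $\mathcal N(v)\le(1-2v)^{-d/4}\varepsilon$. Start from $v=\frac12$. After $\lceil\log(2d)/\log(8/7)\rceil$ steps we have $2v\le1/(2d)$, and this bound is at most $2\varepsilon$. Now use (17). ∎

*Proof of Theorem 3.* Make the common matrix equal to $\mathbf I$ and put the origin at one of the centres. Both laws are then products of their marginals on the span of the centres and the same standard normal law. So we may work in $R^d$.

Let $\varepsilon>0$ bound $|\hat P-\hat P'|$. We may assume $\varepsilon\le k^{-11}$. Diagonalize the two within-component matrices simultaneously, so that

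$$P=\mu*\nu'*\varphi,\qquad P'=\mu'*\nu*\varphi,$$

with $t_jt_j'=0$ as before.

On the coordinates where $t_j>0$, the marginals are $\mu*\varphi$ and $\mu'*\nu*\varphi$. So Lemma 1 applies to $\nu$, and by symmetry it applies to $\nu'$. Lemma 3(ii) gives atomic substitutes $\nu_0,\nu_0'$. The measure $\sigma=\mu*\nu_0'-\mu'*\nu_0$ has at most $k^C$ atoms, and

$$\|P-P'-\sigma*\varphi\|_1\le k^C\varepsilon.$$

In particular $|\hat\sigma(\xi)|e^{-|\xi|^2/2}\le k^C\varepsilon$. Lemma 4 and (16) finish the proof. ∎

*Example 2 (the exponent $\log d$ in Lemma 4 is needed).* On $n\times n$ matrices, so that $d=n^2$, take $\sigma=\det(\partial)\delta_0$. Its rank is the number of minors, $\binom{2n}n\le k:=4^n$. We have $\sigma*\varphi=\pm\det(x)\varphi(x)$, and

$$\sup_\xi|\det\xi|\,e^{-|\xi|^2/2}=e^{-n/2}.$$

The absolute determinant of a standard normal matrix is a product of independent $\chi_j$ variables, and $\mathrm E\chi_j\ge j/\sqrt{j+1}$. So $\|\sigma*\varphi\|_1\ge\sqrt{n!/(n+1)}$. The ratio of the two norms is at least $n^{n/2}/\sqrt{n+1}$, which exceeds $k^{c\log d}$ for large $n$.

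## 7. Step-wise estimate of the discriminant subspace.

*Proof of Theorem 4.* Let $V\subset\Omega$. The law $P^V$ is sphered and belongs to $\mathcal M_k$, and its centres lie in $\Omega$. So Theorem 3 gives the stated inequality.

If $V=\Omega$, then $P=P^V$. Otherwise take $U\in\Omega$ orthogonal to $V$. The projection $P_U$ has at least two distinct centres and so is not normal, whereas $P^V_U$ is normal. Hence $K(P,P^V)>0$. The supremum is attained, by continuity and compactness.

Write a direction as $U=U_1+U_2$, with $U_1\in\Omega$ and $U_2\perp\Omega$. Under both laws $U_2\cdot X$ is an independent $N(0,|U_2|^2)$ variable. So the difference of the two distribution functions for $U$ is the difference for $U_1$ convolved with this normal law.

The difference for $U_1$ is continuous and vanishes at infinity. If it is nonzero and $U_2\ne0$, the convolution strictly lowers its maximum modulus. Thus every maximizer lies in $\Omega$. It does not lie in $V$, where the two laws agree. So each step adds one dimension inside $\Omega$. ∎

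## 8. Some consequences of changing the index or violating the model.

We used the Renyi divergence rather than the standardized Renyi entropy index $s\int f^2$ of Yenyukov (1988), where $s$ is the standard deviation of the projection. The reason is that the latter can miss $\Omega$ altogether. For $\frac12N(-m,1)+\frac12N(m,1)$, its ratio to the normal value is

$$\tfrac12\sqrt{1+m^2}\,(1+e^{-m^2}).$$

This is less than $1$ for $0<m^2\le\frac12$. For two such clusters in $R^p$, $p\ge2$, every maximizer therefore lies in $\Omega^\perp$ after sphering. So Lemma 1 of that paper needs further assumptions.

The common matrix $\mathbf W$ cannot be dropped. Take

$$P=\tfrac12N(0,(1+\eta)\mathbf I)+\tfrac12N(0,(1-\eta)\mathbf I),\qquad\eta=p^{-1/3}.$$

As $p\to\infty$, both one-dimensional indices tend to zero uniformly in $U$. But $|X|^2$ separates $P$ from $N(0,\mathbf I)$, so their $L^1$ distance tends to $2$.

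We have not proved an upper bound of the form in Theorem 1 for the Shannon index, and we have not treated non-normal elliptical components. Example 2 uses derivatives of a point mass. For genuine mixtures, the only lower bound proved here for the factor in Theorem 3 is $c\sqrt k$. The computational cost of solving (1') is not addressed.

## References.

Davies S., Mazumdar A., Pal S., Rashtchian C. (2022) Lower bounds on the total variation distance between mixtures of two Gaussians. Proc. Algorithmic Learning Theory; arXiv:2109.01064.

Doss N., Wu Y., Yang P., Zhou H.H. (2023) Optimal estimation of high-dimensional Gaussian location mixtures. Ann. Statist., 51, p.62-95.

Eisenmann H., Uschmajew A. (2021) Maximum relative distance between real rank-two and rank-one tensors. arXiv:2111.12611.

Eldan R. (2013) Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal., 23, p.532-569.

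Fraiman R., Moreno L., Ransford T. (2024) A Cramér–Wold theorem for mixtures. arXiv:2410.22038.

Friedman J.H. (1987) Exploratory projection pursuit. J. Amer. Stat. Ass., 82, p.249-266.

Friedman J.H., Tukey J.W. (1974) A projection pursuit algorithm for exploratory data analysis. IEEE Trans. Comput., C-23, p.881-890.

Harrow A.W., Montanaro A. (2013) Testing product states, quantum Merlin–Arthur games and tensor optimization. J. ACM, 60, article 3.

Huber P.J. (1985) Projection pursuit. Ann. Statist., 13, p.435-475.

Janson S. (1997) Gaussian Hilbert Spaces. Cambridge University Press.

Jones M.C., Sibson R. (1987) What is projection pursuit? J. Royal Stat. Soc., Ser. A, 150, p.1-37.

Kalai A.T., Moitra A., Valiant G. (2010) Efficiently learning mixtures of two Gaussians. Proc. 42nd ACM Symp. Theory of Computing, p.553-562.

Li Z., Nakatsukasa Y., Soma T., Uschmajew A. (2018) On orthogonal tensors and best rank-one approximation ratio. SIAM J. Matrix Anal. Appl., 39, p.400-425.

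Ma Y., Wu Y., Yang P. (2024) On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Smolyak S.A. (1963) Quadrature and interpolation formulas for tensor products of certain classes of functions. Soviet Math. Dokl., 4, p.240-243.

van der Vaart A.W., Wellner J.A. (1996) Weak Convergence and Empirical Processes. New York: Springer.

Yenyukov I.S. (1988) Detecting structures by means of projection pursuit. In "COMPSTAT 1988", Heidelberg: Physica-Verlag.
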